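# CORRECTING THE DATA-REUSE BIAS OF MULTI-EPOCH CLIPPED ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounted-regret analyses of Adam spend a fresh example at every step. Reusing $n$ examples creates a bias that Adam's own bias correction does not address, and uniform convergence bounds it only by about $\sqrt{d/n}$ in dimension $d$. We introduce a second correction, which reweights the examples through a cascade of least-mean-squares filters. It answers $N$ adaptive bounded queries from any algorithm with $b$ bits of memory, with root-mean-square error $\tilde O(n^{-1/2}+b/n)$ and only polylogarithmic dependence on $N$. For $N\gtrsim b^2$, this is optimal up to logarithms among estimators that see queries only through the sample. We apply it to fixed-point clipped Adam with random step scaling and model averaging. For bounded per-example gradients, without convexity or smoothness, the method reaches population stationarity $\tilde O(n^{-1/2}+d/n)$. The stationarity radius and the initial gap enter only through logarithms. For $d\le\sqrt n$, this rate is minimax optimal up to logarithms.

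## 1 INTRODUCTION

The discounted-to-nonconvex conversion explains Adam (Kingma & Ba, 2015) as an online learner of its own increments (Cutkosky et al., 2023; Ahn & Cutkosky, 2024). Anonymous (2026) showed that the explanation survives Adam's bias correction. Clipped Adam finds a $(\lambda,\varepsilon)$-stationary point in $O(\Delta\lambda^{1/2}G^2\varepsilon^{-7/2})$ steps, up to lower-order terms, where $\Delta$ is the initial gap and $G$ is the gradient scale. This number of oracle calls is optimal (Zhang & Cutkosky, 2024).

These guarantees need one new example per step, so $n$ examples give accuracy $n^{-2/7}$. In practice, Adam often revisits its data. Its iterates then depend on the examples that produce its gradients, and those gradients become biased. The standard remedy is uniform convergence, which costs $\tilde O(dG^2/\varepsilon^2)$ examples (Kornowski et al., 2024). By comparison, estimating a single gradient costs $G^2/\varepsilon^2$ examples. We ask whether an entire non-smooth non-convex run can be had for about that price.

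We prove that it can, up to an additive term of lower order in $1/\varepsilon$. If per-example gradients are bounded by $G$, then clipped Adam with a correction for data reuse needs only
$$\tilde O\Big(\frac{G^2}{\varepsilon^2}+\frac{dG}{\varepsilon}\Big)$$
examples (Theorem 6.3). Up to logarithms, this improves on uniform convergence by the factor $\min\{d,G/\varepsilon\}$. For fixed $\Delta,\lambda,G$, it improves on one pass when $d\ll n^{5/7}$, and it is optimal up to logarithms among all learning rules when $d\le\sqrt n$. Solving the empirical problem exactly cannot give this rate: on some instances, every empirical critical point has population gradient of order $\sqrt{d/n}$ (Proposition 4.1).

The statistical argument uses only the fact that Adam has a small state. For any algorithm with $b$ bits of memory, we reduce the root-mean-square error of adaptive estimation from the description-length rate $\sqrt{b/n}$ to $\tilde O(n^{-1/2}+b/n)$ (Theorem 6.1). For long runs, no estimator that sees queries only through the sample improves on this by more than logarithms (Theorem 6.2).

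## 2 RELATED WORK

**Adam and discounted regret.** Ahn & Cutkosky (2024) analyze clipped Adam with model averaging, and Anonymous (2026) retains the bias correction. Xie et al. (2026) study a clip-free variant, and Liu (2026) treats Adam without clipping. All assume fresh stochastic gradients. We use the regret theorem of Anonymous (2026) as a black box.

**Sample complexity of stationarity.** Oracle lower bounds such as those of Arjevani et al. (2023) count gradient calls in high dimension, whereas we count distinct examples. For convex losses, Foster et al. (2019) obtain $\tilde O(\varepsilon^{-2})$ examples with logarithmic dependence on smoothness. For non-convex losses, the closest guarantees known to us need $\tilde O(d/\varepsilon^2)$ examples: Mei et al. (2018) in the smooth case and Kornowski et al. (2024) in the Lipschitz case. The form $d/\varepsilon+\varepsilon^{-2}$ also appears for the excess risk of convex empirical minimizers (Carmon et al., 2024), through an argument that needs convexity.

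**Adaptive data analysis.** Description-length bounds give error $\tilde O(\sqrt{b/n})$ (Dwork et al., 2015), and differential privacy gives $\tilde O(N^{1/4}/\sqrt n)$ (Bassily et al., 2016). These results control every answer, while ours controls the mean square. Zrnic & Hardt (2019) model analysts as dynamical systems with restricted state.

Our construction draws on several earlier ideas. Correcting a hypothesis against protected data goes back to Hardt & Rothblum (2010). Linear reweighting is classical in survey calibration (Deville & Särndal, 1992). The dyadic reuse is analogous to recycling random bits against small memory (Impagliazzo et al., 1994). Our lower bound adapts the attacks of Hardt & Ullman (2014) and Steinke & Ullman (2015) by accounting for their memory.

## 3 BACKGROUND AND PRELIMINARIES

Throughout, $c,C>0$ are universal constants and all maps are measurable. The data are $n$ independent examples from an unknown distribution $P$ on $\mathcal Z$.

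**Assumption 3.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and $F(\mathbf 0)-\inf F\le\Delta$. For each example $\xi$, we can evaluate $\mathbf g(\mathbf x,\xi)$ at any $\mathbf x$. It satisfies $\|\mathbf g(\mathbf x,\xi)\|\le G$ and $\mathbb E_{\xi\sim P}\,\mathbf g(\mathbf x,\xi)=\nabla F(\mathbf x)$.

The main example is $\mathbf g=\nabla_{\mathbf x} f$ for $G$-Lipschitz losses $f(\cdot,\xi)$. We assume no continuity of $\mathbf g$ or $\nabla F$.

**Stationarity.** We use the measure of Zhang & Cutkosky (2024) and the Goldstein measure:
$$\|\nabla F(\mathbf x)\|^{[\lambda]}:=\inf_{\mathbf y:\ \mathbb E\mathbf y=\mathbf x}\big\{\|\mathbb E\nabla F(\mathbf y)\|+\lambda\,\mathbb E\|\mathbf y-\mathbf x\|^2\big\},$$
$$\|\nabla F(\mathbf x)\|_\delta:=\operatorname{dist}\big(\mathbf 0,\operatorname{conv}\{\nabla F(\mathbf y):\|\mathbf y-\mathbf x\|\le\delta\}\big).$$

**Definition 3.2 (Bounded-memory analyst).** Let $b\ge1$ be an integer. A *$b$-bit analyst* has at most $2^b$ states, a fixed initial state, and a random seed independent of the data and of the estimator. In round $s\in[N]$, it asks a query $q_s:\mathcal Z\to[-1,1]$ determined by $s$, its state and its seed. It receives an answer $a_s$, and its next state is determined by $s$, its state, its seed and $a_s$. These rules may depend on $P$. With $\mu_s:=\mathbb E_{\xi\sim P}\,q_s(\xi)$, the error is
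$$\mathrm{Err}:=\Big(\frac1N\sum_{s=1}^N\mathbb E(a_s-\mu_s)^2\Big)^{1/2}.$$

### 3.1 Adam as a bounded-memory analyst

We run the vector form of clipped, bias-corrected Adam in fixed-point arithmetic with precision $h\in(0,1)$. Let $\kappa_{i,t}:=(1-\beta_i)/(1-\beta_i^t)$. Let $\rho_t$ be independent $\mathrm{Exp}(1)$ variables, capped at $\log(1/h)$. Starting from $\tilde{\mathbf x}_0=\mathbf m_0=\mathbf 0$ and $v_0=0$, step $t$ computes
$$\mathbf z_t=\operatorname{clip}_D\Big(\frac{-\eta\,\mathbf m_{t-1}}{\sqrt{v_{t-1}}+\epsilon_0}\Big),\qquad \mathbf x_t=\tilde{\mathbf x}_{t-1}+\rho_t\mathbf z_t,$$
where $\operatorname{clip}_D$ projects onto the ball of radius $D$. It then obtains an estimate $\mathbf g_t$ of $\nabla F(\mathbf x_t)$ and stores
$$\tilde{\mathbf x}_t=[\mathbf x_t],\qquad \mathbf m_t=[(1-\kappa_{1,t})\mathbf m_{t-1}+\kappa_{1,t}\mathbf g_t],\qquad v_t=[(1-\kappa_{2,t})v_{t-1}+\kappa_{2,t}\|\mathbf g_t\|^2].$$
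The brackets round each coordinate toward zero, to a multiple of $hD/\sqrt d$, $hG/\sqrt d$ and $hG^2$ respectively. Without rounding, $\mathbf m_t$ and $v_t$ are exactly Adam's bias-corrected moments.

Let $\mathbf y_t$ equal $\mathbf x_i$ with probability $\kappa_{1,t}\beta_1^{t-i}$ for $i\le t$, and let $\bar{\mathbf x}_t$ be its mean. After $T$ steps, the output is $\bar{\mathbf x}_\tau$ with $\tau$ uniform on $[T]$.

We reduce gradients to scalar queries as in Feldman et al. (2017). Kashin's theorem (see Lyubarskii & Vershynin, 2010) gives a universal $K$ and a matrix $U\in\mathbb R^{d\times2d}$ with orthonormal rows such that $Kd^{-1/2}U[-1,1]^{2d}$ contains the unit ball. For $\|\mathbf g\|\le G$, let $\mathbf c(\mathbf g)$ be the minimum-norm point of $[-1,1]^{2d}$ with $KGd^{-1/2}U\mathbf c(\mathbf g)=\mathbf g$.

Step $t$ asks the $2d$ coordinates of $\xi\mapsto\mathbf c(\mathbf g(\mathbf x_t,\xi))$, one at a time. From the vector $\mathbf a_t$ of answers, it forms
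$$\mathbf g_t:=\operatorname{clip}_G\big(KGd^{-1/2}U\mathbf a_t\big).\tag{1}$$
This defines an analyst with seed $(\rho_t)$ and $N=2dT$ queries. Its state consists of $(\tilde{\mathbf x},\mathbf m,v)$ and the answers collected in the current step. The average $\bar{\mathbf x}_t$ never affects a query, so it is not part of the state.

## 4 REUSE BIAS AND TWO CHALLENGES

### 4.1 The bias and its correction

We first record that the rate $\sqrt{d/n}$ does occur when training is run to convergence (proof in Appendix A).

**Proposition 4.1 (Uncorrected reuse).** *For $2\le d\le n$, there is a distribution over $C$-Lipschitz losses on $\mathbb R^d$ with $C$-Lipschitz gradients and population risk $F\ge0$ such that the empirical risk $\hat F$ always has a critical point, and*
$$\mathbb E\inf\{\|\nabla F(\mathbf x)\|:\nabla\hat F(\mathbf x)=\mathbf 0\}\ge\tfrac12\sqrt{(d-1)/n}.$$

Our correction splits the data into levels. Level $0$ answers the analyst. Each level adjusts its example weights to imitate the next level, which is consulted half as often.

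Set $J:=\lceil\log_2(Nn)\rceil$ and $n_0:=\lfloor n/(J+1)\rfloor$. If $n_0=0$, answer $0$ in every round. Otherwise, take disjoint blocks $S_0,\dots,S_J$ of $n_0$ examples each. For vectors indexed by $S_j$, write $\langle u,v\rangle_j:=n_0^{-1}\sum_{i\in S_j}u_iv_i$, and identify a query with its values on the block. Let $\mathcal A$ be the set of $2n_0+1$ multiples of $1/n_0$ in $[-1,1]$.

**Algorithm 1 (Reuse correction).** In round $s=1,\dots,N$:

1. For every $j$ such that $2^jb$ divides $s-1$, reset $w_j\leftarrow\mathbf 1\in\mathbb R^{n_0}$.
2. Receive $q_s$. For each $j$, set $p_{j,s}:=\langle w_j,q_s\rangle_j$, and let $a_{j,s}$ be the nearest point of $\mathcal A$, with ties broken downward.
3. Answer $a_s:=a_{0,s}$.
4. Draw an independent depth $\ell_s\in\{0,\dots,J\}$ with $\mathbb P(\ell_s\ge j)=2^{-j}$.
5. For every $j<\ell_s$, update $w_j\leftarrow w_j+(a_{j+1,s}-p_{j,s})\,q_s$.

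The resets divide $[N]$ into *windows* of level $j$. Each has length $2^jb$, except possibly the last.

### 4.2 Two challenges

**Challenge 1: errors pass through many levels.** Each level learns from inexact labels. If every level doubled the error of its labels, the cascade would lose a factor $2^J\ge N$. We need an amplification factor of one.

**Challenge 2: the blocks are not fresh.** Over a long run, a low level releases far more than $n$ bits, so counting the whole transcript gives nothing. Even within one window, a query can have bias $\sqrt{b/n_0}$. We must show that a squared error of this size is paid about once per window.

### 4.3 Error decomposition (resolving Challenge 1)

Consider queries $q_1,\dots,q_k$ with population means $\mu_1,\dots,\mu_k$, and a block with inner product $\langle\cdot,\cdot\rangle$. Define
$$\Sigma_{il}:=\langle q_i,q_l\rangle,\qquad r_i:=\mu_i-\langle\mathbf 1,q_i\rangle,\qquad R:=\mathbf r^\top(\mathrm{Id}+\Sigma)^{-1}\mathbf r.$$
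We call $R$ the *repair cost*. It measures how far the weights must move to fit all $k$ population means at once.

For a window $I$ of level $j<J$, let $I^+:=\{s\in I:\ell_s>j\}$ be its update rounds. Let $R_I$ be the repair cost of $(q_s)_{s\in I^+}$ on $S_j$, with $R_I=0$ if $I^+$ is empty.

**Lemma 4.2 (Unit amplification).** *On every sample path,*
$$\Big(\sum_{s\in I^+}(p_{j,s}-\mu_s)^2\Big)^{1/2}\le\Big(\sum_{s\in I^+}(a_{j+1,s}-\mu_s)^2\Big)^{1/2}+\sqrt{5R_I}.$$

The proof, in Appendix B, rests on the energy inequality for least-mean-squares filters of Hassibi et al. (1996).

## 5 REPAIR-COST BOUND

This section resolves Challenge 2.

**Proof sketch.** In one window, a level is consulted about $b$ times. The queries of that window are determined by these messages and by the analyst's state at its start, which total $\tilde O(b)$ bits. We show that this much adaptivity creates a repair cost of $\tilde O(b/n_0+b^3/n_0^2)$ for all the queries together. Dividing by $b$ gives the squared error per query.

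**Lemma 5.1 (Repair after selection).** *Let $\mathcal Q$ be a fixed finite family of $k$-tuples of queries, and draw a block of $n_0$ independent examples. With $u:=5+\log|\mathcal Q|+k\log(n_0+1)$,*
$$\mathbb E\max_{\mathcal Q}R\le\frac{4u}{n_0}+\frac{16ku^2}{n_0^2}.$$

**Proposition 5.2 (Total repair cost).** *Let $\Lambda:=5+2\log(2n_0+1)$. Against any $b$-bit analyst, for every level $j<J$,*
$$\mathbb E\sum_IR_I\le\frac N{2^j}\Big(\frac{5\Lambda}{n_0}+\frac{96b^2\Lambda^2}{n_0^2}\Big),$$
*where the sum runs over the windows of level $j$.*

Both proofs are given in Appendix C.

## 6 FINAL ESTIMATION BOUNDS

**Theorem 6.1 (Reuse correction).** *For every $P$ and every $b$-bit analyst asking $N$ queries, Algorithm 1 satisfies*
$$\boxed{\mathrm{Err}\le C\Big(\frac{\log^2(2Nn)}{\sqrt n}+\frac{b\log^3(2Nn)}{n}\Big).}$$

*Proof.* If $n_0=0$, then $n=O(\log(2Nn))$ and $\mathrm{Err}\le1$, so the claim holds. Otherwise, define
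$$e_j^2:=\frac1N\sum_{s=1}^N\mathbb E(p_{j,s}-\mu_s)^2.$$
Rounding satisfies $|a_{j,s}-\mu_s|\le|p_{j,s}-\mu_s|+1/(2n_0)$.

Fix $j<J$. Apply Lemma 4.2 and Minkowski's inequality, jointly over the windows and the probability space. The depth $\ell_s$ is independent of $(p_{j,s},a_{j+1,s},\mu_s)$, so restricting a sum to the rounds with $\ell_s>j$ multiplies its expectation by $2^{-j-1}$. Dividing by $(N2^{-j-1})^{1/2}$ and using Proposition 5.2 gives
$$e_j\le e_{j+1}+\frac1{2n_0}+\Big(\frac{50\Lambda}{n_0}+\frac{960b^2\Lambda^2}{n_0^2}\Big)^{1/2}\le e_{j+1}+8\sqrt{\frac\Lambda{n_0}}+\frac{31b\Lambda}{n_0}.$$

The top level always has $w_J=\mathbf 1$. With probability at least $1-N2^{-J}\ge1-1/n$, no depth equals $J$. Conditional on any such depth sequence, the queries are independent of $S_J$, so each has mean squared error at most $1/n_0$ on that block. For other depth sequences, the squared error is at most $4$. Hence $e_J^2\le5/n_0$.

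Summing the recursion and using $\mathrm{Err}\le e_0+1/(2n_0)$ yields
$$\mathrm{Err}\le(J+1)\Big(8\sqrt{\Lambda/n_0}+31b\Lambda/n_0\Big).$$
Finally, $n_0\ge n/(2J+2)$, and both $J+1$ and $\Lambda$ are $O(\log(2Nn))$. ∎

Both terms are necessary, as Appendix D shows.

**Theorem 6.2 (Lower bound).** *Let $N\ge1296b^2$ and $\mathcal Z=\{0,\dots,4n\}$. Consider any randomized estimator that holds $n$ examples and sees each query only through its values on them. There are a distribution $P$ and a $b$-bit analyst for which*
$$\mathrm{Err}\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac b{n\log N}\Big\}.$$

### 6.1 Stationarity consequences

Given $\lambda>0$ and $\varepsilon\in(0,G/2]$, put $\gamma:=\varepsilon^2/G^2$ and choose
$$\beta_1=1-\gamma,\quad\beta_2=1-\frac\gamma2,\quad D=\gamma\sqrt{\frac\varepsilon\lambda},\quad\eta=\frac D{\sqrt\gamma},\quad\epsilon_0=\varepsilon,$$
$$T=\Big\lceil\frac{\Delta\lambda^{1/2}G^2}{\varepsilon^{7/2}}+\frac{G^3}{\varepsilon^3}\log\frac G\varepsilon\Big\rceil,\qquad h=\frac{(\varepsilon/G)^8}T.$$

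**Theorem 6.3 (Multi-epoch Adam).** *Let Assumption 3.1 hold, and set $L:=\log(2dnT)$. Run the method of Section 3.1 with these parameters, answering its queries by Algorithm 1 with $b=\lceil CdL\rceil$. It evaluates at most $nT$ per-example gradients, and*
$$\boxed{\mathbb E\|\nabla F(\bar{\mathbf x}_\tau)\|^{[\lambda]}\le C\Big(\varepsilon+\frac{GL^2}{\sqrt n}+\frac{G\,dL^4}n\Big).}$$
*In particular, $n=\tilde O(G^2/\varepsilon^2+dG/\varepsilon)$ examples give expected stationarity $O(\varepsilon)$.*

The number of Adam steps has the same order as in Anonymous (2026). Since $\lambda$ affects the number of examples only through $L$, stronger notions of stationarity cost only logarithmic factors.

**Corollary 6.4 (Goldstein and ordinary stationarity).** *Let Assumption 3.1 hold.*

*(i) For every $\delta>0$, suitable parameters give $\mathbb E\|\nabla F(\bar{\mathbf x}_\tau)\|_\delta\le\tilde O\big(G(n^{-1/2}+d/n)\big)$. The hidden factor is $O(\log^4(2dn+\Delta/(G\delta)))$.*

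*(ii) If $\nabla F$ is $H$-Lipschitz, suitable parameters give the same rate for $\mathbb E\|\nabla F(\bar{\mathbf x}_\tau)\|$. The hidden factor is $O(\log^4(2dn+H\Delta/G^2))$.*

*(iii) If $\Delta\ge G\delta/\sqrt n$, then for every learning rule $\hat{\mathbf x}$ there is an instance with $\mathbb E\|\nabla F(\hat{\mathbf x})\|_\delta\ge G/(32\sqrt n)$. The same holds for $\|\cdot\|^{[\lambda]}$ with $\lambda=2G/\delta^2$.*

Under the condition in (iii), the rate in (i) is therefore minimax optimal up to logarithms whenever $d\le\sqrt n$. The proofs are in Appendices E and F.

## 7 DISCUSSION

Adam's original correction removes a bias caused by initialization. Data reuse creates a second bias, which can persist at every empirical critical point. Our results show that reweighting the examples reduces it from $\sqrt{d/n}$ to $\tilde O(n^{-1/2}+d/n)$. Because Theorem 6.1 depends only on memory, the same gradient accuracy is available to any optimizer that stores $O(d)$ numbers at logarithmic precision.

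**Limitations.** We assume bounded per-example gradients, which is stronger than bounded variance. The guarantee is informative only when $n$ exceeds $d$ by logarithmic factors. Each step may pass over all the data and compute Kashin coefficients for every example, so we claim no practical speedup.

Theorem 6.1 bounds the mean square of the errors and does not bound the largest one. Theorem 6.2 shows that the memory term is necessary for answering queries. Whether the term $d/n$ is necessary for finding a stationary point when $d\gg\sqrt n$ is not settled here.

## A PROOF OF PROPOSITION 4.1 (UNCORRECTED REUSE)

The example is an incidental-parameter problem in the spirit of Neyman & Scott (1948). Fix four scalar functions with bounded, Lipschitz derivatives:

- $W(0)=0$ and $W'(x)=2\operatorname{sign}(x)\min\{1,(|x|-1)_+\}$;
- $\psi(0)=0$ and $\psi'(y)=2\operatorname{clip}_1(y)$;
- $\phi$ is nondecreasing and equals $\operatorname{sign}(x)$ for $|x|\ge1$;
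- $\chi$ is bounded and nonnegative, with $0\le\chi'\le1$ and $\chi'=1$ on $[-1,1]$.

Let $k=d-1$, and let $\xi=(i,\sigma)$ be uniform on $[k]\times\{\pm1\}$. For $(\mathbf x,y)\in\mathbb R^k\times\mathbb R$, set
$$f(\mathbf x,y;\xi):=W(x_i)-\sigma\big(x_i+\phi(x_i)\chi(y)\big)+\psi(y).$$
Each loss depends on two coordinates, so its Lipschitz and smoothness constants are universal. The population risk is $F=k^{-1}\sum_iW(x_i)+\psi(y)\ge0$.

Let $\nu_i$ be the fraction of examples with index $i$, and let $\bar\sigma_i$ be the sum of their signs divided by $n$. Then $|\bar\sigma_i|\le\nu_i$. The empirical risk is coercive in $y$ and the coordinates with $\nu_i>0$, and it is constant in the others. It therefore has a minimizer.

At any critical point, $\nu_iW'(x_i)=\bar\sigma_i(1+\phi'(x_i)\chi(y))$. If $\bar\sigma_i\ne0$, this forces $|x_i|>1$ and $\phi(x_i)=\operatorname{sign}(\bar\sigma_i)$. The equation in $y$ then reads $\psi'(y)=B\chi'(y)$, where $B:=\sum_i|\bar\sigma_i|\le1$. Thus $|y|\le1/2$, and $\partial_yF=\psi'(y)=B$.

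For $X=n\bar\sigma_i$, we have $\mathbb EX^2=n/k\ge1$ and $\mathbb EX^4\le4(n/k)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\tfrac12\sqrt{n/k}.$$
Hence $\mathbb EB\ge\frac12\sqrt{k/n}$. ∎

## B PROOF OF LEMMA 4.2 (UNIT AMPLIFICATION)

Bold vectors in this proof, other than $\mathbf 1$, are indexed by $I^+$.

**Comparator.** Let $\boldsymbol\theta:=(\mathrm{Id}+\Sigma)^{-1}\mathbf r$ and $w^\star:=\mathbf 1+\sum_s\theta_sq_s$. Since $\Sigma\boldsymbol\theta=\mathbf r-\boldsymbol\theta$,
$$\langle w^\star,q_s\rangle_j=\mu_s-\theta_s,\qquad\|w^\star-\mathbf 1\|_j^2+\|\boldsymbol\theta\|^2=\boldsymbol\theta^\top(\Sigma+\mathrm{Id})\boldsymbol\theta=R_I.$$

**Energy inequality.** Let $w$ and $w'$ be the weights before and after the update in round $s\in I^+$. Put $\alpha_s:=\langle w-w^\star,q_s\rangle_j$ and $\nu_s:=a_{j+1,s}-\langle w^\star,q_s\rangle_j$. Then $w'=w+(\nu_s-\alpha_s)q_s$. As $\|q_s\|_j\le1$,
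$$\|w'-w^\star\|_j^2-\|w-w^\star\|_j^2\le2\alpha_s(\nu_s-\alpha_s)+(\nu_s-\alpha_s)^2=\nu_s^2-\alpha_s^2.$$
The weights start the window at $\mathbf 1$ and change only on $I^+$. Telescoping gives $\|\boldsymbol\alpha\|\le\|w^\star-\mathbf 1\|_j+\|\boldsymbol\nu\|$.

**Conclusion.** We have $p_{j,s}-\mu_s=\alpha_s-\theta_s$ and $\nu_s=(a_{j+1,s}-\mu_s)+\theta_s$. By the triangle inequality, the left side of the lemma exceeds the first term on its right side by at most
$$\|w^\star-\mathbf 1\|_j+2\|\boldsymbol\theta\|\le\sqrt{5R_I}.\qquad∎$$

## C PROOFS FOR SECTION 5 (REPAIR COST)

*Proof of Lemma 5.1.* We use an offset process, in the spirit of Liang et al. (2015). For a tuple in $\mathcal Q$, define
$$Y(\boldsymbol\theta):=\boldsymbol\theta^\top\mathbf r-\boldsymbol\theta^\top\Sigma\boldsymbol\theta.$$
Let $Z\ge0$ be the maximum of $Y(\boldsymbol\theta)$ over all tuples in $\mathcal Q$ and all $\|\boldsymbol\theta\|_1\le1/2$.

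**Step 1 (Exponential moment).** Fix a tuple and $\boldsymbol\theta$, and let $g:=\sum_i\theta_iq_i$, so that $|g|\le1/2$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$,
$$\mathbb Ee^{n_0Y(\boldsymbol\theta)}=\big(e^{\mathbb E_Pg}\,\mathbb E_Pe^{-g-g^2}\big)^{n_0}\le\big(e^{\mathbb E_Pg}(1-\mathbb E_Pg)\big)^{n_0}\le1.$$

**Step 2 (Union bound).** On the $\ell_1$ ball of radius $1/2$, the function $Y$ is $3$-Lipschitz in the $\ell_1$ norm. By a volume argument, that ball contains a $1/n_0$-net of size at most $(n_0+1)^k$. Hence
$$\mathbb Ee^{n_0Z}\le e^3|\mathcal Q|(n_0+1)^k=e^{u-2}.$$
It follows that $\mathbb P(n_0Z>u-2+x)\le e^{-x}$ for $x\ge0$. Therefore $(\mathbb EZ^2)^{1/2}\le(u-2+\sqrt2)/n_0\le u/n_0$.

**Step 3 (From $Z$ to $R$).** Take a tuple with $R>0$, and let $\boldsymbol\theta^\star:=(\mathrm{Id}+\Sigma)^{-1}\mathbf r$. Then
$$\boldsymbol\theta^{\star\top}\mathbf r=R,\qquad\boldsymbol\theta^{\star\top}\Sigma\boldsymbol\theta^\star\le R,\qquad\|\boldsymbol\theta^\star\|_1\le\sqrt{kR}.$$
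With $a:=\frac12\min\{1,(kR)^{-1/2}\}$, the point $a\boldsymbol\theta^\star$ lies in the ball. Thus
$$Z\ge(a-a^2)R\ge\tfrac14\min\{R,\sqrt{R/k}\}.$$
So $R\le4Z+16kZ^2$ for every tuple. Taking expectations proves the lemma. ∎

*Proof of Proposition 5.2.* Fix a window $I$ of level $j$, and let $k_I:=|\{s\in I:\ell_s\ge j\}|$. Set $b_I:=0$ for the first window and $b_I:=b$ for the others.

**Step 1 (Counting).** Condition on the analyst's seed, all depths, and $S_0,\dots,S_{j-1}$. The block $S_j$ is independent of these variables.

Every level below $j$ is reset at the start of $I$, because its period divides $2^jb$. During $I$, the analyst and these lower levels receive only one kind of input from the remaining levels: the messages $a_{j,s}$ in rounds with $\ell_s\ge j$. For $j=0$, these messages are the answers themselves.

The queries in $I$ are therefore determined by the analyst's state at the start of $I$ and by $k_I$ elements of $\mathcal A$. In the first window, that state is fixed. Simulating all possible values gives a family $\mathcal Q$ that does not depend on $S_j$, contains $(q_s)_{s\in I^+}$, and has size at most $2^{b_I}(2n_0+1)^{k_I}$.

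**Step 2 (One window).** If $I^+$ is nonempty, then $1\le|I^+|\le k_I$, and Lemma 5.1 applies with $u\le b_I+\Lambda k_I$. If it is empty, then $R_I=0$. In both cases, removing the conditioning gives
$$\mathbb ER_I\le\frac{4(b_I+\Lambda\,\mathbb Ek_I)}{n_0}+\frac{16\,\mathbb E[k_I(b+\Lambda k_I)^2]}{n_0^2}.$$
The variable $k_I$ is binomial with mean at most $b$. Let $k'$ be binomial with one trial fewer, so that $\mathbb E(k'+1)^2\le1+3b+b^2\le5b^2$. Size-biasing and $\Lambda\ge7$ give
$$\mathbb E[k_I(b+\Lambda k_I)^2]=\mathbb Ek_I\cdot\mathbb E\big(b+\Lambda(k'+1)\big)^2\le6b^2\Lambda^2\,\mathbb Ek_I.$$

**Step 3 (Summation).** We have $\sum_I\mathbb Ek_I=N2^{-j}$. At most $N/(2^jb)$ windows follow the first, so $\sum_Ib_I\le N2^{-j}$. The claim follows from $4(1+\Lambda)\le5\Lambda$. ∎

## D PROOF OF THEOREM 6.2 (LOWER BOUND)

**The term $n^{-1/2}$.** Let the analyst repeat one $\{\pm1\}$-valued query. The average answer estimates a Bernoulli mean from $n$ examples, and its root-mean-square error is at most $\mathrm{Err}$. The classical minimax bound gives $\mathrm{Err}\ge c/\sqrt n$ for some $P$.

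**The attack.** Set
$$B:=\lceil2\sqrt N\rceil,\qquad k:=\min\{4n,\lfloor b/\log_2(2B+1)\rfloor\}.$$
If $k=0$, then $b/(n\log N)=O(1/n)$ and the first bound suffices. Otherwise, let $P$ give mass $1/(4n)$ to each $i\in[k]$ and the remaining mass to $0$.

The analyst stores integer scores $X_1,\dots,X_k\in[-B,B]$, initially zero. These fit in $b$ bits. In round $s$, let $A_s:=\{i:|X_i|<B\}$. Using its seed, the analyst draws $p_s$ uniformly from $[-1,1]$ and, given $p_s$, independent signs $c_{s,i}$ with mean $p_s$. It asks $q_s(i):=c_{s,i}$ on $A_s$, with $q_s=0$ elsewhere. Define
$$y_s:=\operatorname{clip}_1(4na_s/k),\qquad\bar\mu_s:=4n\mu_s/k=\frac1k\sum_{i\in A_s}c_{s,i}.$$
For each $i\in A_s$, the analyst adds to $X_i$ a fresh random sign with mean $y_s(c_{s,i}-p_s)/2$.

**Many indices stay active.** An index $i$ is absent from the sample with probability at least $3/4$. In that case, $a_s$ is independent of $c_{s,i}$ given the sample, the past and $p_s$. Its score is then a martingale stopped at $\pm B$, with final second moment at most $N$. It reaches $\pm B$ with probability at most $N/B^2\le1/4$. Thus $\mathbb E|A_s|\ge9k/16$, and
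$$\mathbb E[p_s\bar\mu_s]=\frac{\mathbb E|A_s|}{3k}\ge\frac16.\tag{2}$$

**Correlated answers raise the scores.** We use the fingerprinting identity (Bun et al., 2017). Condition on the sample and the past, and let $\Gamma(p):=\mathbb E[y_s\mid p_s=p]$. Differentiating the product distribution gives
$$(1-p^2)\Gamma'(p)=\mathbb E\Big[y_s\sum_{i\in A_s}(c_{s,i}-p)\ \Big|\ p_s=p\Big].$$
Integration by parts gives $\mathbb E[(1-p_s^2)\Gamma'(p_s)]=2\mathbb E[p_s\Gamma(p_s)]$. The expected increase of $\sum_iX_i$ in round $s$ is therefore $\mathbb E[p_sy_s]$. Since the scores are bounded and $k\le b$,
$$\frac1N\sum_s\mathbb E[p_sy_s]\le\frac{kB}N\le\frac{3b}{\sqrt N}\le\frac1{12}.\tag{3}$$

Equations (2) and (3) give $N^{-1}\sum_s\mathbb E|\bar\mu_s-y_s|\ge1/12$. As $|\bar\mu_s-y_s|\le(4n/k)|\mu_s-a_s|$,
$$\mathrm{Err}\ge\frac k{48n}\ge c\min\Big\{1,\frac b{n\log N}\Big\}.$$
Choosing the stronger of the two constructions proves the theorem. ∎

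## E PROOF OF THEOREM 6.3 (MULTI-EPOCH ADAM)

We use the following case of Theorem 7.1, Part I, of Anonymous (2026). Let $\mathbf g_t$ be any random sequence with $\|\mathbf g_t\|\le G$. Let $\mathbf z_t^\circ$ be the increments of exact clipped, bias-corrected Adam on this sequence, with the parameters of Section 6.1. There is $T_0=O(\gamma^{-1}\log(1/\gamma))$ such that, for $t\ge T_0$,
$$\mathbb E\,\mathrm{Reg}_t\le\frac{CGD}{\sqrt\gamma},\qquad\text{where }\ \mathrm{Reg}_t:=\sup_{\|\mathbf u\|\le D}\sum_{i\le t}\beta_1^{t-i}\langle\mathbf g_i,\mathbf z_i^\circ-\mathbf u\rangle.\tag{4}$$
That theorem assumes only moment bounds on the sequence. Its proof uses the comparator only through $\|\mathbf u\|\le D$, so it covers the supremum. For $t<T_0$, we use the trivial bound $\mathrm{Reg}_t\le2GD/\gamma$.

Write $\nabla_t:=\nabla F(\mathbf x_t)$. Steps 3–5 follow the conversion of Zhang & Cutkosky (2024) and Ahn & Cutkosky (2024), allowing for biased gradients and rounding.

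**Step 1 (Gradient error).** For every sequence of answers, we have $\|\tilde{\mathbf x}_t\|\le DT\log(1/h)$, $\|\mathbf m_t\|\le G$ and $0\le v_t\le G^2$. Also $T\ge G/\varepsilon$, so $1/h\le T^9$. Each stored number, including each buffered answer, therefore needs $O(L)$ bits. The analyst has $O(dL)$ bits in total.

The population means of the queries in step $t$ decode to $\nabla_t$. Since $\|U\|_{\mathrm{op}}=1$ and $\|\nabla_t\|\le G$, equation (1) and Theorem 6.1 give
$$\mathcal E:=\frac1T\sum_t\mathbb E\|\mathbf g_t-\nabla_t\|\le\sqrt2KG\cdot\mathrm{Err}\le CG\Big(\frac{L^2}{\sqrt n}+\frac{dL^4}n\Big).\tag{5}$$

**Step 2 (Rounding).** The moment recursions do not enlarge earlier errors. Thus $\mathbf m_t$ and $v_t$ differ from their exact values on the same sequence by at most $ThG$ and $ThG^2$. Clipping is nonexpansive, so
$$\|\mathbf z_t-\mathbf z_t^\circ\|\le\eta\Big(\frac{ThG}\varepsilon+\frac{G^2\sqrt{Th}}{\varepsilon^2}\Big)\le\frac{2D\varepsilon}G.\tag{6}$$

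**Step 3 (Descent).** The variable $\rho_t$ is independent of $(\tilde{\mathbf x}_{t-1},\mathbf z_t)$. Since $F$ is Lipschitz and differentiable,
$$\mathbb E_{\rho_t}F(\mathbf x_t)-F(\tilde{\mathbf x}_{t-1})=\int_0^{\log(1/h)}e^{-r}\langle\nabla F(\tilde{\mathbf x}_{t-1}+r\mathbf z_t),\mathbf z_t\rangle\,dr\le\mathbb E_{\rho_t}\langle\nabla_t,\mathbf z_t\rangle+hGD.$$
Rounding $\mathbf x_t$ changes $F$ by at most $hGD$. Telescoping gives
$$-\sum_t\mathbb E\langle\nabla_t,\mathbf z_t\rangle\le\Delta+2hGDT.\tag{7}$$

**Step 4 (Averaged gradient).** Let $\mathbf M_t:=\gamma\sum_{i\le t}\beta_1^{t-i}\nabla_i$. Take a comparator of norm $D$ opposite to $\mathbf M_t$. Replacing $\mathbf g_i$ by $\nabla_i$ and $\mathbf z_i^\circ$ by $\mathbf z_i$ in the regret, and using (6), yields
$$D\|\mathbf M_t\|\le\gamma\,\mathrm{Reg}_t+\gamma\sum_{i\le t}\beta_1^{t-i}\big(-\langle\nabla_i,\mathbf z_i\rangle+2D\|\mathbf g_i-\nabla_i\|+2D\varepsilon\big).$$
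After summing over $t$, index $i$ has weight $1-\beta_1^{T-i+1}$. Replacing these weights by $1$ in the inner-product terms costs at most $GD/\gamma$. Moreover,
$$\|\mathbb E_{\mathbf y_t}\nabla F(\mathbf y_t)\|=\frac{\|\mathbf M_t\|}{1-\beta_1^t}\le\|\mathbf M_t\|+\beta_1^tG.$$
Equations (4) and (7) now give
$$\frac1T\sum_t\mathbb E\|\mathbb E_{\mathbf y_t}\nabla F(\mathbf y_t)\|\le\frac\Delta{DT}+CG\sqrt\gamma+\frac{2G(T_0+1/\gamma)}T+2hG+2\varepsilon+2\mathcal E.$$
By the choice of parameters, the right side is at most $C\varepsilon+2\mathcal E$.

**Step 5 (Localization).** We have $\|\mathbf x_i-\mathbf x_{i-1}\|\le(\rho_i+h)D$ and $\mathbb E\rho_i^2\le2$. Hence $\mathbb E\|\mathbf x_t-\mathbf x_i\|^2\le6(t-i)^2D^2$. The lag $t-i$ under $\mathbf y_t$ is a geometric variable conditioned to be below $t$, so its second moment is at most $2/\gamma^2$. Therefore
$$\lambda\,\mathbb E\|\mathbf y_t-\bar{\mathbf x}_t\|^2\le\lambda\,\mathbb E\|\mathbf y_t-\mathbf x_t\|^2\le\frac{12\lambda D^2}{\gamma^2}=12\varepsilon.$$

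Use $\mathbf y_t$ in the definition of $\|\nabla F(\bar{\mathbf x}_t)\|^{[\lambda]}$, and combine Steps 4 and 5 with (5). This proves the bound. All queries of one step use the same per-example gradients, so there are at most $nT$ evaluations. ∎

## F PROOF OF COROLLARY 6.4

We first show that
$$\|\nabla F(\mathbf x)\|_\delta\le\|\nabla F(\mathbf x)\|^{[2G/\delta^2]}.\tag{8}$$
Let $\mathbf y$ be random, with $V:=\mathbb E\|\mathbf y-\mathbf x\|^2$. If $V\ge\delta^2$, the penalty $2GV/\delta^2$ already exceeds the left side. Otherwise, condition on $\|\mathbf y-\mathbf x\|\le\delta$. By Markov's inequality, this changes $\mathbb E\nabla F(\mathbf y)$ by at most $2GV/\delta^2$, which proves (8).

**(i)** Apply Theorem 6.3 with $\varepsilon=G/(2\sqrt n)$ and $\lambda=2G/\delta^2$, and use (8). Here $T$ is bounded by a polynomial in $n$ and $\Delta/(G\delta)$.

**(ii)** Smoothness gives $\|\nabla F(\mathbf x)\|\le\|\nabla F(\mathbf x)\|_\delta+H\delta$. Apply (i) with $\delta=G/(H\sqrt n)$.

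**(iii)** It suffices to use losses that depend on one coordinate $x$. Let $\theta:=1/(4\sqrt n)$ and $\alpha:=G\theta/2$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x):=\alpha\operatorname{sign}(x)\min\{1,(|x|/\delta-2)_+\}.$$
Take $f(x,\xi):=G\xi x/2+\psi(x)$, where $\xi\in\{\pm1\}$ has mean $\pm\theta$. These losses are $G$-Lipschitz. The risks $F_\pm(x)=\pm\alpha x+\psi(x)$ have initial gap at most $3\alpha\delta\le\Delta$.

Every $x\ge0$ has $\|\nabla F_+(x)\|_\delta\ge\alpha$, and every $x\le0$ has $\|\nabla F_-(x)\|_\delta\ge\alpha$. The two sample distributions have relative entropy
$$n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, the output therefore lies on the bad side with probability at least $1/4$. Its expected Goldstein measure is at least $\alpha/4=G/(32\sqrt n)$. Equation (8) gives the claim for $\|\cdot\|^{[\lambda]}$. ∎
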